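# A Simple Finite Convergence Proof for Incremental Semi-Supervised Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The IL-S³VM algorithm of Gu, Yuan, Chen and Huang updates a semi-supervised support vector machine along a piecewise linear path. Their main theorem says that it reaches a local minimum in finitely many steps. We give an elementary proof based on the primal objective. Each step aims at one of finitely many points, and the Cauchy–Schwarz inequality shows that an endless path would eventually be straight. Finite termination follows for all data and kernels, including singular kernel matrices and tied events. The output is a local minimum unless an unlabeled point lies exactly on the decision boundary. In that case the statement as printed can fail. We give an example, and a finite correction that restores it.

**KEYWORDS:** semi-supervised support vector machine, incremental learning, path following, finite convergence

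## 1 INTRODUCTION

When labels are scarce, a classifier can also learn from unlabeled data. The semi-supervised support vector machine (S³VM) does so by penalizing unlabeled points near the decision boundary, which makes training non-convex. Collobert et al. [2] write the objective as a difference of convex (DC) functions and solve a sequence of convex problems.

Incremental algorithms avoid retraining when a sample arrives. For the convex SVM they were developed by Cauwenberghs and Poggio [3] and analyzed by Laskov et al. [4]. Ogawa et al. [5] and Suzumura et al. [6] follow local minima of non-convex SVMs as a parameter varies. Gu et al. [1] proposed IL-S³VM, which changes the linearization of the concave part while it follows the path. Their Theorem 4 asserts finite convergence to a local minimum.

The difficulty is that a sample can cross the decision boundary repeatedly, and each crossing creates new work. Descent alone does not exclude infinitely many shrinking steps. The analysis in [1] uses a four-part theorem on migrations between index sets, and a dual energy that falls in one regime and rises in another. We know of no other proof. Langlois et al. [7] recently excluded accumulating breakpoints for a different path, the gradient flow of a convex quadratic program.

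**Contributions.**

1. We prove finite convergence from one bilinear identity and the descent of the primal objective. No result of [1] and no general position assumption is used.
2. We identify a boundary case in which the output need not be a local minimum, and we repair it.

**Organization.** Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 presents the analysis, and Section 5 concludes. The Appendix contains the full proofs.

## 2 DC FORMULATION OF S³VM

### 2.1 The Objective

Each unlabeled point gives two *artificial* samples, one with each label. Let $\widetilde U$ index the artificial samples inserted so far. Put $C_i=C>0$ for labeled samples and $C_i=C^*>0$ for artificial ones. For $\xi=(w,b)$, let $z_i=z_i(\xi)=y_i(\langle w,\phi(x_i)\rangle+b)$. With $h_t(z)=\max(0,t-z)$, the objective [1, Eq. (4)] is

$$P(\xi)=\tfrac12\|w\|^2+\sum_iC_ih_1(z_i)-C^*\sum_{i\in\widetilde U}h_0(z_i)\ \ge 0.\tag{1}$$

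It is the minimum of finitely many convex functions:

$$P=\min_{\mu\in\{0,C^*\}^{\widetilde U}}P_\mu,\qquad P_\mu(\xi)=\tfrac12\|w\|^2+\sum_iC_ih_1(z_i)+\sum_{i\in\widetilde U}\mu_iz_i.\tag{2}$$

Call a vector $a$ *balanced* if $\sum_iy_ia_i=0$, and put $w(a)=\sum_ia_iy_i\phi(x_i)$. For balanced $a$ and any $(w',b')$,

$$\sum_ia_i\,z_i(w',b')=\langle w(a),w'\rangle.\tag{3}$$

### 2.2 States and KKT Conditions

A *state* consists of a balanced $\lambda$ with $0\le\lambda_i\le C_i$, a point $\xi=(w(\lambda),b)$, and a status for each sample such that $z_i$ lies in the range below.

| Status | Range of $z_i$ | Required weight $\tau_i$ |
|---|---|---|
| outer | $z_i\ge1$ | $0$ |
| margin | $z_i=1$ | none |
| inner | $z_i\le1$, and $z_i\ge0$ if artificial | $C_i$ |
| clipped (artificial only) | $z_i\le0$ | $0$ |

The list of statuses is the *partition* $\pi$. Its *cell* is the closed set of points $\xi$ satisfying all its ranges. The margin samples form $\mathcal M$, and the violating set is $\mathcal A=\{i\notin\mathcal M:\lambda_i\ne\tau_i\}$. We set $\mu_i=C^*$ exactly for the clipped samples. The KKT conditions of [1] then say that $\mathcal A=\emptyset$.

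## 3 THE INCREMENTAL LEARNING ALGORITHM

### 3.1 Directions and Events

A *direction* is a pair $(a,\Delta b)$ with $a$ balanced. Write $v=w(a)$ and $\gamma_i=z_i(v,\Delta b)$. If $\mathcal M\ne\emptyset$, the algorithm takes any solution of

$$a_i=\tau_i-\lambda_i\quad(i\notin\mathcal M),\qquad \gamma_i=0\quad(i\in\mathcal M).\tag{4}$$

Its *target* is $\hat\lambda=\lambda+a$, $\hat\xi=(\hat w,\hat b)=\xi+(v,\Delta b)$. If $\mathcal M=\emptyset$, it takes $a=0$ and $\Delta b=\operatorname{sign}S$, where $S=\sum_iy_i\tau_i=\sum_iy_i(\tau_i-\lambda_i)$.

An event is *pending* when a constraint is tight and the direction would violate it. There are three kinds.

- **Entry.** A sample $i\notin\mathcal M$ is about to leave its range at $z_i=1$. It joins $\mathcal M$.
- **Exit.** For some $i\in\mathcal M$, the weight is about to leave $[0,C_i]$. The sample becomes outer if $\lambda_i=0$ and inner if $\lambda_i=C_i$.
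- **Flip.** An artificial sample is about to leave its range at $z_i=0$. It switches between inner and clipped, so the change in $\tau_i$ has the sign of $\gamma_i$.

**Algorithm 1 (IL-S³VM).** The input is a state with $\mathcal A=\emptyset$ and finitely many new samples. For each new sample $c$ in turn, set $\lambda_c=0$, give it a status allowed by $z_c$, and repeat the following *inner loop* while $\mathcal A\neq\emptyset$.

1. Compute the direction.
2. Add $\eta(a,\Delta b)$ to $(\lambda,b)$, with the largest $\eta\ge0$ that respects all ranges and weight bounds. If $\mathcal M\ne\emptyset$, also require $\eta\le1$.
3. If $\mathcal A$ is still nonempty, perform the pending entry or exit of least index. If there is none, perform all pending flips.

A *move* is a step with $\eta>0$. It is *ordinary* if $\mathcal M\ne\emptyset$ and a *shift* otherwise. An ordinary move with $\eta=1$ empties $\mathcal A$. Theorem 1 shows that the directions are well defined.

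**Theorem 1.** *If $\mathcal M\ne\emptyset$, then (4) is solvable. It determines $v$ and $\Delta b$, and also $a_i$ for every sample that has been outside $\mathcal M$ during the current inner loop. The corresponding targets $\hat\xi$ and $\hat\lambda_i$ depend only on $\pi$. If $\mathcal M=\emptyset$ in the inner loop, then $S\neq0$, and flips preserve its sign.*

### 3.2 Differences Compared with the Printed Algorithm

The variables of [1] are $\alpha_i=y_i\lambda_i$ and $g_i=y_i(z_i-1)$. Our (4) is their Eq. (12), and our step 2 is their Eqs. (14)–(22).

We read three of their displays as the surrounding text requires. The middle bound in their (8) is $C^*-\mu_i$, as in their Remark 1. Their (19)–(20) say that a weight does not pass its target. Their (21)–(22) say $z_i\le1$ for $i\in\mathcal A$; the printed signs are reversed.

The text of [1] specifies neither the order of tied events nor a direction for empty $\mathcal M$. We use the standard remedies, the least-index rule [8] and the bias shift [4].

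## 4 ANALYSIS AND DISCUSSION

We first establish finite convergence, then treat the boundary case, and finally compare the two analyses.

### 4.1 Finite Convergence of IL-S³VM

Although the algorithm is stated in dual variables, it is a primal descent method.

**Theorem 2.** *On the cell of a partition with $\mathcal M\ne\emptyset$ there is a constant $V(\pi)$ such that*

$$P(\xi)=V(\pi)+\tfrac12\|w-\hat w\|^2.\tag{5}$$

*A shift lowers $P$ at rate $|S|$, and so has finite length. In particular, $P$ never increases in the inner loop.*

**Corollary 1.** *If the inner loop runs forever, its path converges to a point $\xi^\infty=(w^\infty,b^\infty)$.*

In an endless loop, call a sample *busy* if its status changes infinitely often. The central step is that the path becomes straight.

**Theorem 3.** *If the inner loop runs forever, all sufficiently late moves are ordinary, share the same $\hat w$, and have $\gamma_i=0$ for every busy sample.*

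If all steps have positive length, this is already a contradiction. Entries and flips need $\gamma_i\ne0$, so only exits remain, and these exhaust $\mathcal M$. A pivoting argument handles steps of length zero and gives the main theorem.

**Theorem 4.** *For all data and kernels, IL-S³VM stops after finitely many steps at a minimizer $\xi$ of some $P_\mu$ with $P_\mu(\xi)=P(\xi)$. If no unlabeled point lies on the final decision boundary, then $\xi$ is a local minimum of $P$.*

### 4.2 Unlabeled Points on the Decision Boundary

Theorem 4 of [1] omits the last condition, but it cannot be dropped. Boundary points cause a similar obstruction for the robust SVM [6].

**Example 1.** Take the linear kernel on $\mathbb R$, $C=C^*=1$, and labeled samples $(1,+1),(0,-1),(-1,-1)$. Then $\xi=(1,0)$ and $\lambda=(1,1,0)$ satisfy the KKT conditions, with $\mathcal M=\{1,3\}$. Now add the unlabeled point $0$.

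Inserting $(0,+1)$ takes one full step, to $\lambda=(\frac12,1,\frac12,1)$. Inserting $(0,-1)$ takes one full step, to $\lambda=(1,1,0,1,1)$. No status changes, and the algorithm returns $\xi=(1,0)$. But $P(1,-\varepsilon)=\frac72-\varepsilon$ for $0\le\varepsilon\le1$, so this is not a local minimum.

Checking all active convex pieces, as in nonsmooth DC programming [9], removes the exception.

**Corollary 2.** *After IL-S³VM stops, repeat the following: if some $\mu$ has $P_\mu(\xi)=P(\xi)>\min P_\mu$, replace $\xi$ by a minimizer of $P_\mu$. For all data, this ends after finitely many steps at a local minimum of $P$.*

The correction does nothing outside the boundary case. Within that case it may examine exponentially many $\mu$.

### 4.3 Comparison with the Existing Analysis

The online appendix of [1] was not available to us, so we compare with the outline in its Section 4.1. That outline needs four no-return statements, positivity of every step, and two opposite monotonicity laws. The two laws, as stated, do not cover a set $\mathcal A$ containing both the new sample and others. Here the single formula (5) holds for every $\mathcal A$, and neither matrix updates nor positivity of the steps is needed.

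Some ingredients are borrowed. The clock in Appendix C is the usual time change between best-response dynamics and fictitious play [10]. The function $G$ there resembles the moment-of-inertia quantities used to count hard-sphere collisions [11]. In Appendix D, Step 2 is the classical argument of parametric programming, and Step 3 adapts the least-index argument [8].

## 5 CONCLUSION

IL-S³VM descends the primal objective toward finitely many targets, and such a path cannot keep turning. The algorithm therefore always terminates. Its output is a local minimum except possibly when an unlabeled point lies on the decision boundary, where a finite correction suffices. We obtain no bound on the number of steps.

## APPENDIX

### A Proof of Theorem 1

Let $\mathcal M\neq\emptyset$. A solution of the homogeneous version of (4) has $\|v\|^2=\sum_ia_i\gamma_i=0$ by (3), and hence $\Delta b=0$. As a system in $(a_{\mathcal M},\Delta b)$, (4) together with the balance condition is symmetric. By (3), its right side is orthogonal to every homogeneous solution, so it is solvable.

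A homogeneous solution is thus a linear dependence among the vectors $y_j(\phi(x_j),1)$, $j\in\mathcal M$. A sample $i$ enters only when $\gamma_i\ne0$ while $\gamma$ vanishes on $\mathcal M$, so its vector lies outside their span. Hence no dependence involves a sample that entered during this loop: consider the most recent such sample in it. This proves uniqueness. Two targets for the same $\pi$ differ by a homogeneous solution, which gives the claim about targets.

Now let $\mathcal M=\emptyset$. At the start of the loop, $S=y_cC_c\ne0$. Just after the last margin sample $j$ exits, balance gives $S=-y_ja_j\ne0$. A flip changes $y_i\tau_i$ by an amount with the sign of $y_i\gamma_i=\operatorname{sign}S$. ∎

### B Proofs of Theorem 2 and Corollary 1

On a cell, $P=\frac12\|w\|^2-\sum_{i\notin\mathcal M}\tau_iz_i+\text{const}$. If $\mathcal M=\emptyset$, this gives $\partial P/\partial b=-S$. Otherwise, since $z_i=1$ on $\mathcal M$, the sum differs by a constant from $\sum_i\hat\lambda_iz_i=\langle\hat w,w\rangle$. This gives (5). ∎

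In an ordinary move, $|\Delta b|\le R\|v\|$ with $R=\max_i\|\phi(x_i)\|$. By (5), $P$ falls by at least $\|\xi-\hat\xi\|/(1+R^2)$ per unit length. There are finitely many targets and values of $S$, and $P\ge0$. So the path has finite length outside any neighborhood of the targets.

While $\mathcal M$ is empty, the direction is fixed and each sample flips at most once. Hence states with $\mathcal M\neq\emptyset$ occur infinitely often. They form a bounded set in a finite-dimensional space, and so have a cluster point $\xi^\infty$. If the path did not converge to it, the path would cross a small closed spherical shell around $\xi^\infty$, containing no target, infinitely often. This would take infinite length. ∎

### C Proof of Theorem 3

Discard an initial part of the loop so that every remaining partition occurs infinitely often. Then $\xi^\infty$ lies in all their cells. For a busy sample, $z_i^\infty=z_i(\xi^\infty)$ belongs to two ranges, so it is $0$ or $1$. Call the sample *0-busy* or *1-busy* accordingly. A 0-busy sample only flips, and a 1-busy sample only enters and exits. Discard more, until every 1-busy sample has exited once. From then on,

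$$i\text{ is 1-busy and }i\notin\mathcal M\quad\Longrightarrow\quad\lambda_i=\tau_i\in\{0,C_i\}.\tag{6}$$

While $w$ is fixed, each shift strictly lowers $P$ and ends at one of finitely many values of $b$. So if ordinary moves cease, all moves cease and there is nothing to prove. Assume they do not cease.

**A clock.** Start a clock at $\theta=1$. During an ordinary move that begins at time $\theta_0$, let $\theta=\theta_0/(1-\eta)$ as $\eta$ grows. Otherwise the clock stands still. Let $T\le\infty$ be its limit. Differentiation in $\theta$ gives $(\theta\lambda)'=\hat\lambda$ and $(\theta w)'=\hat w$. Put

$$X=\theta(w-w^\infty),\qquad p=X'=\hat w-w^\infty,\qquad G=\theta\Big(\tfrac12\|w-w^\infty\|^2-P(\xi)+P(\xi^\infty)\Big).$$

Events leave $G$ unchanged, and shifts strictly increase it. During an ordinary move, applying (5) at both $\xi$ and $\xi^\infty$ gives

$$G=\langle X,p\rangle,\qquad G'=\|p\|^2.\tag{7}$$

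Thus $G$ is nondecreasing. Also $G/\theta\to0$ by Corollary 1. We show that $p$ is eventually constant and that shifts cease.

**Case $T=\infty$.** The vector $p$ takes finitely many values and $G=o(\theta)$. By (7), $p=0$ at arbitrarily late times, and at those times $G=0$. Being monotone, $G$ is eventually zero. From then on $p=0$ and there are no shifts.

**Case $T<\infty$.** Now $X\to0$ and $G\to0$. We claim that, for a sufficiently late time $s$ inside an ordinary move,

$$\int_s^T\langle X(s),\,p(s)-p(\theta)\rangle\,d\theta\ \ge\ 0.\tag{8}$$

By (3), the integrand is $s\sum_i\big(z_i(s)-z_i^\infty\big)\big(\hat\lambda_i(s)-\hat\lambda_i(\theta)\big)$. Consider a sample with $z_i(s)\ne z_i^\infty$. It is outside $\mathcal M$ at time $s$.

- If it is not busy, then $\hat\lambda_i=\tau_i$ is constant and its term is zero.
- If it is 0-busy, then $\hat\lambda_i(\theta)\in\{0,C_i\}$. Moreover, $\hat\lambda_i(s)$ is $C_i$ when $z_i(s)>0$ and $0$ when $z_i(s)<0$. Its term is nonnegative.
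- If it is 1-busy, then $\hat\lambda_i$ is bounded by Theorem 1, so $\lambda_i$ has a limit $\lambda_i^\infty$. At late times $\lambda_i$ can equal $0$ or $C_i$ only if that value is its limit. So (6) gives $\hat\lambda_i(s)=\lambda_i(s)=\lambda_i^\infty$. Then $\int_s^T\hat\lambda_i=T\lambda_i^\infty-s\lambda_i(s)=(T-s)\hat\lambda_i(s)$, and its term integrates to zero.

This proves (8). Since $X(s)=-\int_s^Tp$, relations (7) and (8) give

$$(T-s)\int_s^T\|p\|^2\ \le\ -(T-s)\,G(s)\ \le\ \Big\|\int_s^Tp\,\Big\|^2.$$

The Cauchy–Schwarz inequality forces equality throughout. So $p$ is constant after time $s$. No shift occurs after $s$, because it would make the first inequality strict.

**Busy samples.** In both cases $\hat w$ is eventually constant. At the start of a late move we therefore have $w^\infty-w=\kappa v$, with $\kappa=1-\theta/T>0$. Any $j\in\mathcal M$ has $z_j=z_j^\infty$ and $\gamma_j=0$, so also $b^\infty-b=\kappa\,\Delta b$. Hence $z_i^\infty-z_i=\kappa\gamma_i$ for all $i$. A busy sample has $z_i=z_i^\infty$ at its next change of status, and so has $\gamma_i=0$ in every later move. ∎

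### D Proofs of Theorem 4 and Corollary 2

Suppose an inner loop runs forever. Pass to a tail on which (6) and the conclusion of Theorem 3 hold. We measure each direction from the current point to its target, which only rescales it during a move. For two solutions of (4) at the same $(\lambda,b)$, possibly with different partitions, (3) gives

$$\langle v,v'-v\rangle=\sum_i(a_i'-a_i)\gamma_i.\tag{9}$$

A sample with the same status in both contributes zero. A 1-busy sample has $a_i\gamma_i=0$ by (6), so it contributes $a_i'\gamma_i$. We use the following sign rule.

> $(*)$ If a 1-busy sample is pending for neither direction, then $a_i'\gamma_i\ge0$.

Indeed, both factors are nonnegative if $\lambda_i=0$, both are nonpositive if $\lambda_i=C_i$, and $\gamma_i=0$ otherwise.

**Step 1: flips cease.** A flip with $\mathcal M=\emptyset$ would be followed by a shift, so there is none. List the moves and rounds of flips in order. No entry or exit is pending when any of them begins. Let $\pi,\pi'$ be the partitions in force as two consecutive items begin, and apply (9) at the point where the second begins.

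If the first item is a move, then (9) is zero by Theorem 3. If it is a round of flips, each flipped sample contributes a positive term, so (9) is positive by $(*)$. Therefore $\|v'\|\ge\|v\|$, strictly after flips. By (5), $V(\pi')\le V(\pi)$, strictly after flips. Since $V$ takes finitely many values, flips cease. All busy samples are thus 1-busy.

**Step 2: moves cease.** A move multiplies all residuals $\tau_i-\lambda_i$, $i\notin\mathcal M$, by $1-\eta$. By (6), entries and exits involve only zero residuals. Suppose the partition used for a move recurs. Its residuals have been multiplied by a common factor in $(0,1-\eta]$.

By Theorem 1, $\xi$ and the busy weights then lie on the line of that move, at or beyond its endpoint, and are heading the same way. The constraint of a busy sample stopped that move, and it still blocks further progress. So each partition is used for at most one move.

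**Step 3: entries and exits cease.** Now $(\lambda,b)$ is fixed. Let $q$ be the largest busy index. Take the direction at an entry of $q$, and the primed direction at an exit of $q$. By the least-index rule, no other busy sample is pending for either. We have $a_q\gamma_q'=0$. We also have $a_q'\gamma_q>0$, since both factors are negative if $\lambda_q=0$ and both are positive if $\lambda_q=C_q$.

If $\mathcal M\neq\emptyset$ at the entry, then (9) and $(*)$ give $\langle v,v'-v\rangle>0$ and $\langle v',v-v'\rangle\ge0$. Their sum is $-\|v-v'\|^2>0$, which is impossible. If $\mathcal M=\emptyset$ at the entry, then $v=0$, and (3), (6) and $(*)$ give

$$0=\sum_ia_i'\gamma_i=|S|+\sum_{i\text{ busy}}a_i'\gamma_i>0,$$

which is also impossible. So every inner loop ends, and the algorithm stops.

**Local minimality.** At the end $\mathcal A=\emptyset$. By the table in Section 2.2, $-\lambda_i$ is a subgradient at $z_i$ of the loss of sample $i$ in $P_\mu$, and $P_\mu(\xi)=P(\xi)$. Since $\lambda$ is balanced and $w=w(\lambda)$, we get $0\in\partial P_\mu(\xi)$. Thus $\xi$ minimizes the convex function $P_\mu$. If no artificial sample has $z_i=0$, then $P=P_\mu$ near $\xi$. This proves Theorem 4. ∎

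For Corollary 2, each $P_\mu$ attains its minimum, since minimizing it is a convex quadratic program that is bounded below. Each replacement lowers $P$ to at most $\min P_\mu$, so no $\mu$ is used twice. At the end, $\xi$ minimizes every $P_\mu$ with $P_\mu(\xi)=P(\xi)$. All other $P_\mu$ exceed $P(\xi)$ near $\xi$. By (2), $\xi$ is a local minimum. ∎
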